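# A short proof of the convergence rate of covariance operators in spatial functional linear regression with derivatives

Claude

*Autonomous unpublished manuscript*

*Une preuve courte de la vitesse de convergence des opérateurs de covariance en régression linéaire fonctionnelle spatiale avec dérivées*

**Abstract.** This note concerns the empirical covariance operators of bounded, identically distributed random curves and their derivatives, observed on $\{1,\dots,n\}^d$. Bouka, Dabo-Niang and Nkiet stated the mean square rate $O(n^{-d}\log n)$ in operator norm when the strong mixing coefficients are $O(t^{-\theta})$ with $\theta\ge d+1$. We give a short self-contained proof, which yields $O(n^{-d})$ in Hilbert–Schmidt norm for every $\theta>d$. It rests on one Gaussian integral, Bessel's inequality and the definition of the mixing coefficient.

**Résumé.** Pour des courbes aléatoires bornées et de même loi, observées sur $\{1,\dots,n\}^d$, dont les coefficients de mélange fort sont en $O(t^{-\theta})$ avec $\theta>d$, nous donnons une preuve courte du fait que l'erreur quadratique moyenne des opérateurs de covariance empiriques est en $O(n^{-d})$ en norme de Hilbert–Schmidt.

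## Version française abrégée

Soit $(X_{\mathbf i})_{\mathbf i\in\mathbb Z^d}$ un champ de courbes de même loi, borné dans l'espace de Sobolev $E$. Notons $T$ l'un des quatre opérateurs de covariance associés à $(X,X')$, et $T_{\mathbf n}$ sa version empirique. Si les coefficients de mélange entre deux sites sont en $O(t^{-\theta})$, le Théorème 3.1 montre que $\mathbb E\|T_{\mathbf n}-T\|_{\mathcal{HS}}^2$ est en $O(n^{-d})$ pour $\theta>d$, et en $O(n^{-d}\log n)$ pour $\theta=d$. La preuve représente un vecteur unitaire au moyen de l'indicatrice d'un demi-espace. L'inégalité de Bessel ramène alors le problème à des covariances d'indicatrices, que le coefficient de mélange majore par définition.

## 1. Introduction

Functional linear regression with derivatives was studied for independent data by Mas and Pumo [8]. Bouka, Dabo-Niang and Nkiet [2] considered its spatial version
$$Y_{\mathbf i}=\langle\beta,X_{\mathbf i}\rangle_E+\langle\gamma,X'_{\mathbf i}\rangle_F+\epsilon_{\mathbf i},\qquad \mathbf i\in\mathbb Z^d,\quad d\ge2 .$$
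Here $F=L^2[0,1]$, and $E=\{f\in F: f'\in F\}$ has the inner product $\langle f,h\rangle_F+\langle f',h'\rangle_F$. Their main theorem [2, Theorem 3.1] bounds the mean square error of the empirical covariance operators by $O(n^{-d}\log n)$ in operator norm, for bounded curves and mixing exponent $\theta\ge d+1$. The argument outlined there separates near from distant pairs of sites and exchanges a supremum with an expectation, a step that fails in general (Remark 4.1). Related bounds appear in [3], under $\theta>2d$ and a geometric decay of the spectrum.

The shortest correct route known to us is to pass to the Hilbert–Schmidt norm, expand the square, and quote the covariance inequality for bounded Hilbert-valued variables
$$|\mathbb E\langle\xi,\eta\rangle-\langle\mathbb E\xi,\mathbb E\eta\rangle|\le C\,\alpha(\sigma(\xi),\sigma(\eta))\,\|\xi\|_{L^\infty}\|\eta\|_{L^\infty} \tag{1}$$
(see [6], [7], and [9] for a refinement). This route already gives the order $n^{-d}$, so we do not claim that rate as new. All the difficulty, however, lies in (1), which contains Grothendieck's inequality (Remark 4.2). One can instead project on a random direction and apply Davydov's inequality [5] to the resulting real variables (compare [4]). This requires a truncation or interpolation argument and loses a power of $\alpha$.

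The proof given here needs no covariance inequality, scalar or vector-valued, and no truncation or splitting of the sum. We bound the whole sum at once by a sum of centered indicators, to which the definition of $\alpha$ applies directly. The Gaussian device is classical: it is the one behind the positive semidefinite ("little") Grothendieck inequality, see Rietz [11], Alon and Naor [1], and [10, Section 5]. Our contribution is its use as a direct proof of the mixing bound.

Section 2 defines the operators, Section 3 states the assumptions and results, and Section 4 contains complete proofs. The rates given in [2] for estimating $(\beta,\gamma)$ and for prediction are separate statements and are not treated here.

## 2. Estimation of the covariance operators

As in [2], the $X_{\mathbf i}$ are $E$-valued, all have the law of a variable $X$, and are observed on $\mathcal I_{\mathbf n}=\{1,\dots,n\}^d$. For $u,v$ in Hilbert spaces $H_1,H_2$, let $u\otimes v:H_1\to H_2$ be the operator $h\mapsto\langle u,h\rangle v$.

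Let $(U_{\mathbf i},V_{\mathbf i})$ be one of the pairs
$$(X_{\mathbf i},X_{\mathbf i}),\qquad (X'_{\mathbf i},X_{\mathbf i}),\qquad (X_{\mathbf i},X'_{\mathbf i}),\qquad (X'_{\mathbf i},X'_{\mathbf i}),$$
where $X_{\mathbf i}$ is viewed in $E$ and $X_{\mathbf i}'$ in $F$. Define $(U,V)$ from $X$ in the same way, and put
$$T=\mathbb E(U\otimes V),\qquad T_{\mathbf n}=\frac1{n^d}\sum_{\mathbf i\in\mathcal I_{\mathbf n}}U_{\mathbf i}\otimes V_{\mathbf i}.$$
The four choices give the operators $\Gamma,\Gamma',\Gamma'^*,\Gamma''$ of [2] and their empirical versions.

We write $\|\cdot\|_\infty$ for the operator norm, and $\mathcal{HS}$ for the separable Hilbert space of Hilbert–Schmidt operators between the relevant spaces. Recall that
$$\|\cdot\|_\infty\le\|\cdot\|_{\mathcal{HS}},\qquad \|u\otimes v\|_{\mathcal{HS}}=\|u\|\,\|v\|. \tag{2}$$

## 3. Assumptions and results

For two $\sigma$-algebras, let
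$$\alpha(\mathcal U,\mathcal V)=\sup\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:A\in\mathcal U,\ B\in\mathcal V\}.$$
With $\|\cdot\|$ the maximum norm on $\mathbb Z^d$, set
$$\alpha_{1,1}(t)=\sup\{\alpha(\sigma(X_{\mathbf i}),\sigma(X_{\mathbf j})):\|\mathbf i-\mathbf j\|\ge t\},\qquad t\ge0 .$$

**Assumption 3.1.** There is a constant $M>0$ such that $\|X\|_E\le M$ almost surely.

**Assumption 3.2.** $\alpha_{1,1}(t)=O(t^{-\theta})$ for some $\theta\ge d$.

The first condition is Assumption 3.5 of [2]. The coefficient $\alpha_{1,\infty}(t)$ of [2] measures the dependence between $(X_{\mathbf i},Y_{\mathbf i},X'_{\mathbf i})$ and the same variables on an arbitrary set of sites at distance at least $t$ from $\mathbf i$. Taking that set to be a single site shows that $\alpha_{1,1}\le\alpha_{1,\infty}$. The hypotheses of [2, Theorem 3.1] therefore imply ours with $\theta\ge d+1$, and the following result contains that theorem.

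**Theorem 3.1.** *Under Assumption 3.1, for each of the four operators and every $n\ge1$,*
$$\mathbb E\|T_{\mathbf n}-T\|_\infty^2\le\mathbb E\|T_{\mathbf n}-T\|_{\mathcal{HS}}^2\le\frac{4\pi dM^4}{n^d}\sum_{t=0}^{n-1}(2t+1)^{d-1}\alpha_{1,1}(t). \tag{3}$$
*If Assumption 3.2 also holds, the right-hand side is $O(n^{-d})$ for $\theta>d$, and $O(n^{-d}\log n)$ for $\theta=d$.*

The order $n^{-d}$ cannot be improved in general. For independent $X_{\mathbf i}$ and unit vectors $x,y$,
$$\mathbb E\|T_{\mathbf n}-T\|_\infty^2\ge\mathbb E\langle(T_{\mathbf n}-T)x,y\rangle^2=n^{-d}\operatorname{Var}(\langle U,x\rangle\langle V,y\rangle).$$

Part (i) of the next corollary gives [2, Corollary 3.1 (i)] without the logarithm and without any condition on the eigenvalues of $\Gamma$.

**Corollary 3.1.** *Suppose that $d\ge 2$ and that Assumptions 3.1 and 3.2 hold with $\theta>d$. Then:*

*(i) $\big(\mathbb E\|T_{\mathbf n}-T\|_{\mathcal{HS}}^2\big)^{1/2}=O(n^{-d/2})$;*

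*(ii) $\|T_{\mathbf n}-T\|_{\mathcal{HS}}\to0$ almost surely.*

## 4. Proofs

**Lemma 4.1.** *Let $\xi_1,\dots,\xi_N$ be random variables in a separable real Hilbert space, with $\|\xi_i\|\le1$ almost surely, and let $S=\sum_i(\xi_i-\mathbb E\xi_i)$. Then*
$$\mathbb E\|S\|^2\le2\pi\sum_{i,j}\alpha(\sigma(\xi_i),\sigma(\xi_j)).$$

**Proof.** Fix an orthonormal basis $(e_k)$ and a finite $m$ not exceeding the dimension. Complete $(\langle\xi_i,e_1\rangle,\dots,\langle\xi_i,e_m\rangle)$ to a unit vector $u_i\in\mathbb R^{m+1}$ by adding a nonnegative last coordinate. Let $\mu$ be the standard Gaussian measure on $\mathbb R^{m+1}$. Every unit vector $u$ satisfies
$$u=\sqrt{2\pi}\int g\,\mathbf 1_{\{g\cdot u>0\}}\,d\mu(g). \tag{4}$$
Indeed, by rotation invariance we may take $u=(1,0,\dots,0)$. The first coordinate of the integral is then $\int\max(g_1,0)\,d\mu=1/\sqrt{2\pi}$, and the others vanish by symmetry.

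For $g\in\mathbb R^{m+1}$, consider the events $A_i(g)=\{g\cdot u_i>0\}\in\sigma(\xi_i)$ and put
$$W(g)=\sum_i\big(\mathbf 1_{A_i(g)}-\mathbb P(A_i(g))\big).$$
These indicators are bounded and jointly measurable in $(g,\omega)$, so Fubini's theorem applies below. Apply (4) to $u_i$, subtract the expectation and sum over $i$. This gives
$$\langle S,e_k\rangle=\sqrt{2\pi}\int g_k\,W(g)\,d\mu(g),\qquad k\le m.$$
The functions $g_1,\dots,g_m$ are orthonormal in $L^2(\mu)$, so Bessel's inequality yields
$$\sum_{k\le m}\langle S,e_k\rangle^2\le2\pi\int W(g)^2\,d\mu(g). \tag{5}$$
For each fixed $g$, the definition of $\alpha$ gives
$$\mathbb E\,W(g)^2=\sum_{i,j}\big[\mathbb P(A_i(g)\cap A_j(g))-\mathbb P(A_i(g))\,\mathbb P(A_j(g))\big]\le\sum_{i,j}\alpha(\sigma(\xi_i),\sigma(\xi_j)).$$
Take expectations in (5) and let $m$ increase to the dimension. Monotone convergence finishes the proof. $\square$

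**Proof of Theorem 3.1.** Put $\xi_{\mathbf i}=M^{-2}\,U_{\mathbf i}\otimes V_{\mathbf i}\in\mathcal{HS}$. This is a continuous function of $X_{\mathbf i}$, with mean $M^{-2}T$. Since $\|X'_{\mathbf i}\|_F\le\|X_{\mathbf i}\|_E\le M$, (2) shows that $\|\xi_{\mathbf i}\|_{\mathcal{HS}}\le1$ almost surely. By (2) and Lemma 4.1,
$$\mathbb E\|T_{\mathbf n}-T\|_\infty^2\le\mathbb E\|T_{\mathbf n}-T\|_{\mathcal{HS}}^2\le\frac{2\pi M^4}{n^{2d}}\sum_{\mathbf i,\mathbf j\in\mathcal I_{\mathbf n}}\alpha_{1,1}(\|\mathbf i-\mathbf j\|).$$
At most $2d(2t+1)^{d-1}$ sites $\mathbf j$ lie at distance $t$ from a given $\mathbf i$, because one coordinate of $\mathbf j-\mathbf i$ equals $\pm t$ and the others lie in $[-t,t]$. This proves (3). Under Assumption 3.2, the terms of the sum in (3) are $O(t^{d-1-\theta})$. The sum is thus bounded if $\theta>d$, and is $O(\log n)$ if $\theta=d$. $\square$

**Proof of Corollary 3.1.** Part (i) is contained in Theorem 3.1. Since $d\ge2$, it implies that $\sum_n\|T_{\mathbf n}-T\|_{\mathcal{HS}}^2$ has finite expectation. The series therefore converges almost surely, which gives (ii). $\square$

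The two remarks below justify the comparisons made in the introduction. They are not used in the proofs.

**Remark 4.1.** The outline in [2] starts by identifying $\mathbb E\|R\|_\infty^2$ with $\sup_{\|x\|=1}\mathbb E\|Rx\|^2$, for $R=T_{\mathbf n}-T$. In general the first quantity is larger, by an unbounded factor. Let $X$ be uniform on $\{\pm e_1,\dots,\pm e_m\}$, with the $e_k$ orthonormal and $m\ge3$, and let $R=X\otimes X-\Gamma$. The two quantities are then $(1-1/m)^2$ and $(1-1/m)/m$. Working in $\mathcal{HS}$ avoids this exchange.

**Remark 4.2.** Inequality (1) implies Grothendieck's inequality. Given a real $p\times q$ matrix $(b_{kl})$ and unit vectors $x_k,y_l$, draw signs $s,s'$ and indices $k,l$ with joint probabilities $1/(4pq)+\varepsilon ss'b_{kl}$, where $\varepsilon>0$ is small. The variables $\xi=sx_k$ and $\eta=s'y_l$ are centered, and
$$\mathbb E\langle\xi,\eta\rangle=4\varepsilon\sum_{k,l}b_{kl}\langle x_k,y_l\rangle,\qquad \alpha(\sigma(\xi),\sigma(\eta))\le\varepsilon\max_{|f_k|,|h_l|\le1}\Big|\sum_{k,l}b_{kl}f_kh_l\Big|.$$
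Hence (1) gives Grothendieck's inequality with constant $C/4$. Lemma 4.1 is easier because it bounds a squared norm rather than each cross term, and for this Bessel's inequality suffices.
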